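# Generalized Mean-Variance Portfolio Selection with Regime Switching of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Costa and Araujo gave a necessary condition, and a separate sufficient one, for optimality in the generalized multi-period mean-variance problem driven by a known Markov chain. We study the worst-case problem over a compact family of models. The regime laws have a common support and need not be Markovian, the regimes are independent of the return noise, and the criteria need not be concave. Our main theorem uses two sign hypotheses, which hold, for instance, when there is a riskless asset with positive gross return and the weights on expected wealth are nonnegative. Under them, a solution exists if and only if some prior on the models makes the largest eigenvalue of an explicit matrix smaller than one. The solution is then unique, is identified among the stationary policies by a sign test, and is obtained from a concave program. For at most two models we give an exact optimality condition without the sign hypotheses. Examples with three models show that neither hypothesis can be omitted from the main theorem.

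## 1. INTRODUCTION

The multi-period version of the mean-variance (MV) problem of (Markowitz [1952]) was solved in (Li and Ng [2000]) by an embedding into a linear quadratic (LQ) problem. Control over bankruptcy led (Zhu et al. [2004]) to a generalized criterion, which combines, at several dates, the mean of the wealth, the square of that mean, and the second moment. The squared mean may carry more weight than the second moment. The resulting problem, called $PGMV$, can therefore be non-concave and unbounded.

Regime switching was brought into $PGMV$ in (Costa and Araujo [2008a,b]). Theorem 3 of (Costa and Araujo [2008a]) is a necessary condition for optimality, and Theorem 4 is a sufficient one. Later work treats such problems as mean-field LQ problems. See (Cui et al. [2014]) and (Song and Liu [2023]) in discrete time, and (Shao et al. [2026]) and (Wei and Yong [2026]) for random coefficients in continuous time. These results assume that the law of the market is known. Transition probabilities between regimes, however, are usually estimated from few observed switches.

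The closest work on model uncertainty relies on convexity. The robust portfolio problems of (Ismail and Pham [2019]) and (Pham et al. [2022]) have an uncertain covariance or drift and a concave terminal MV criterion. Uncertain transition matrices are treated in (Zacchia Lun et al. [2019]) for the LQ regulator. The robust maximum principles of (Hu and Wang [2020]) and (He [2025]) give necessary conditions in terms of a worst-case prior, and become sufficient under convexity assumptions.

Here we replace the known Markov chain by a compact family of regime laws with a common support, and we keep the non-concave criterion. We first extend both conditions of Costa and Araujo to this setting. Our main result, Theorem 5, closes the gap between them for any number of models, under the sign hypotheses (H1) and (H2) of Sub-section 4.3. It gives a minimax identity, an exact existence criterion, uniqueness, and an exact optimality test. As far as we know, no condition that is both necessary and sufficient was available for this robust problem. It cannot be obtained model by model, since the robust problem may have a solution when every individual model is unbounded.

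The proof rests on one parametrization of the efficient strategies that is valid for all regime laws at once. In these parameters, under (H1), every criterion is a quadratic function with nonnegative cross terms. The hidden concavity of such functions is known in quadratic programming, see (Zhang [2000]), (Kim and Kojima [2003]) and (Jeyakumar et al. [2009]), and we borrow that idea.

Section 2 describes the market and the problem. Section 3 computes the moments of the wealth and solves an auxiliary problem. Section 4 contains the optimality conditions, the algorithms and the counterexamples, and Section 5 concludes.

## 2. DEFINITIONS AND THE MARKET MODEL

A prime denotes transposition. Inequalities, absolute values and square roots of vectors are taken componentwise.

There are $n+1$ assets, a horizon $T$, and an observed regime $\theta(t)\in\mathcal M=\{1,\dots,m\}$. In regime $i$ the vector of gross returns over period $t$ is $\bar r_i(t)+\bar\sigma_i(t)W(t)$, and its second moment matrix is assumed positive definite. The vectors $W(0),\dots,W(T-1)$ are independent and have a fixed law, with zero mean and identity covariance.

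Let $A_i(t)$ be the gross return of asset $0$, and let $B_i(t)\in\mathbb R^n$ be the returns of the other assets in excess of it. Their means are $\bar A_i(t)$ and $\bar B_i(t)$. If $u(t)$ is the vector of amounts held in assets $1,\dots,n$, the wealth satisfies

$$V(t+1)=A_{\theta(t)}(t)V(t)+B_{\theta(t)}(t)'u(t),\qquad V(0)=V_0>0. \tag{1}$$

We use the coefficients of (Costa and Araujo [2008a]). Omitting $i$ and $t$, they are

$$\begin{gathered}\phi=E(BB'),\qquad \varphi=E(AB),\qquad \beta=\bar B'\phi^{-1}\bar B,\\ Q=E(A^2)-\varphi'\phi^{-1}\varphi,\qquad R=\bar A-\bar B'\phi^{-1}\varphi .\end{gathered} \tag{2}$$

The assumption on the second moments makes $\phi$ positive definite and $Q>0$.

### 2.1 The Robust PGMV Model

A *model* is a list $a=(P_a,\rho_a,\nu_a,\ell_a,c_a)$. Here $P_a$ is a law for $(\theta(0),\dots,\theta(T))$, the numbers $\rho_a(t)\ge0$, $\nu_a(t)\ge0$ and $\ell_a(t)\in\mathbb R$ are weights for $t=1,\dots,T$, and $c_a\in\mathbb R$. We require $\rho_a(T)>0$ and $\nu_a(T)>0$. The symbol $E_a$ denotes expectation when $\theta$ has law $P_a$ and is independent of $W$.

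Throughout, $\mathcal A$ is a nonempty compact set of models whose laws all have the same support. A strategy $u$ is admissible, written $u\in\mathcal U$, if each $u(t)$ is a square integrable function of $\theta(0),\dots,\theta(t)$ and $W(0),\dots,W(t-1)$. Strategies that agree almost surely are identified. Neither notion depends on $a$. Put

$$J_a(u)=c_a+\sum_{t=1}^T\Big[\nu_a(t)\big(E_aV(t)\big)^2-\rho_a(t)E_a\big(V(t)^2\big)+\ell_a(t)E_aV(t)\Big]. \tag{3}$$

The robust problem is

$$RPGMV:\qquad v^*=\sup_{u\in\mathcal U}\ \min_{a\in\mathcal A}J_a(u). \tag{4}$$

A *prior* $w=(w_a)$ is a probability measure on $\mathcal A$ with finite support. Following the embedding idea of (Li and Ng [2000]), we associate with a prior and real numbers $\lambda_a(t)$ the auxiliary problem

$$A(w,\lambda):\qquad \min_{u\in\mathcal U}\ \sum_a w_a\sum_{t=1}^TE_a\big[\rho_a(t)V(t)^2-\lambda_a(t)V(t)\big]. \tag{5}$$

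### 2.2 MV Problems Derived From RPGMV

A single Markovian model gives $PGMV$. A compact set of transition matrices with the same zero pattern, together with a fixed initial law, describes a chain with unknown parameters. The transition probabilities may also vary with the regime history inside prescribed sets, as in Sub-section 4.4. For finitely many models with finite values, the constants $c_a$ can be chosen so that (4) minimizes the largest regret.

The choice $\nu_a=\rho_a$ gives sums of ordinary MV criteria. The problem of maximizing $\sum_t\alpha(t)EV(t)$ subject to $Var(V(t))\le\varrho(t)(EV(t)-\psi(t))^2$, with multipliers $\omega(t)$, has a Lagrangian of the form (3), where

$$\rho=\omega,\qquad \nu=\omega(1+\varrho),\qquad \ell=\alpha-2\omega\varrho\psi .$$

This is the main source of criteria with $\nu>\rho$.

## 3. OPTIMAL POLICY FOR THE AUXILIARY PROBLEM

Let $\mathcal H$ be the set of histories $h=(i_0,\dots,i_k)$, $0\le k\le T-1$, that have positive probability. We write $1_h$ for the indicator of the event $(\theta(0),\dots,\theta(k))=h$, and $\beta(h)=\beta_{i_k}(k)$.

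Let $\mathcal H_+=\{h\in\mathcal H:\beta(h)>0\}$. We assume that it is nonempty, since otherwise no strategy affects the expected wealth. For $\gamma\in\mathbb R^{\mathcal H_+}$, extended by zero to $\mathcal H$, define $u^\gamma\in\mathcal U$ as follows. After a history $h$ that ends in regime $i$ at time $k$,

$$u^\gamma(k)=-\phi_i(k)^{-1}\varphi_i(k)V(k)+\gamma(h)\,\phi_i(k)^{-1}\bar B_i(k). \tag{6}$$

The corresponding wealth is $V^\gamma$. For $t>k$ set

$$z_a(h,t)=E_a\Big(1_h\prod_{s=k+1}^{t-1}R_{\theta(s)}(s)\Big),\qquad d_a(h,t)=E_a\Big(1_h\prod_{s=k+1}^{t-1}Q_{\theta(s)}(s)\Big), \tag{7}$$

and set both equal to zero for $t\le k$. Finally, put

$$x_a(t)=V_0E_a\prod_{s=0}^{t-1}R_{\theta(s)}(s),\qquad g_a(t)=V_0^2E_a\prod_{s=0}^{t-1}Q_{\theta(s)}(s),$$

$$D_a(h)=\sum_t\rho_a(t)d_a(h,t)>0,\qquad D_w(h)=\sum_aw_aD_a(h).$$

The next theorem shows that any strategy is dominated, in all models simultaneously, by one strategy of the form (6).

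**Theorem 1.** For each $u\in\mathcal U$ there are $\gamma\in\mathbb R^{\mathcal H_+}$ and numbers $\varepsilon(h)\ge0$, $h\in\mathcal H$, not depending on $a$, such that for all $a$ and $t$

$$E_aV(t)=x_a(t)+\sum_h z_a(h,t)\beta(h)\gamma(h), \tag{8}$$

$$E_a\big(V(t)^2\big)=g_a(t)+\sum_h d_a(h,t)\big[\beta(h)\gamma(h)^2+\varepsilon(h)\big]. \tag{9}$$

If $\varepsilon=0$ then $u=u^\gamma$. Conversely, every $u^\gamma$ satisfies (8) and (9) with $\varepsilon=0$.

**Proof.** Fix a regime path in the common support, and let $\hat E$ denote expectation over $W$ alone. Let $h$ be the part of the path up to time $k$, and put $v=u(k)+\phi^{-1}\varphi V(k)$. Since $W(k)$ is independent of $(V(k),u(k))$, equations (1) and (2) give

$$\hat EV(k+1)=R\,\hat EV(k)+\bar B'\hat Ev,$$

$$\hat E\big(V(k+1)^2\big)=Q\,\hat E\big(V(k)^2\big)+\hat E(v'\phi v).$$

Define $\gamma(h)=\bar B'\hat Ev/\beta$ if $\beta>0$. If $\beta=0$, then $\bar B=0$ and we take $\gamma(h)=0$. With $\tilde v=v-\gamma(h)\phi^{-1}\bar B$, define

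$$\varepsilon(h)=\hat E(\tilde v'\phi\tilde v)=\hat E(v'\phi v)-\beta\gamma(h)^2 .$$

Both numbers depend on the path only through $h$, and

$$\begin{aligned}\hat EV(k+1)&=R\,\hat EV(k)+\beta\gamma(h),\\ \hat E\big(V(k+1)^2\big)&=Q\,\hat E\big(V(k)^2\big)+\beta\gamma(h)^2+\varepsilon(h).\end{aligned} \tag{10}$$

Iterating (10) and averaging over the path with $P_a$ yields (8) and (9). Moreover, $\varepsilon(h)=0$ exactly when $\tilde v=0$ almost surely, which is (6). For $u=u^\gamma$ the construction returns $(\gamma,0)$. ■

**Theorem 2.** The unique solution of $A(w,\lambda)$ is $u^\gamma$ with

$$\gamma(h)=\frac{1}{2D_w(h)}\sum_aw_a\sum_t\lambda_a(t)z_a(h,t),\qquad h\in\mathcal H_+ . \tag{11}$$

Suppose, in addition, that each $P_a$ is Markovian, with transition probabilities $p^a_{ij}(t)$. Write $\mathcal E^a_i[X(t+1)]=\sum_jp^a_{ij}(t)X_j(t+1)$, and define backwards

$$\begin{aligned}K^a_i(t)&=\rho_a(t)+Q_i(t)\mathcal E_i^a[K^a(t+1)],& K^a_i(T)&=\rho_a(T),\\ Z^a_i(t)&=-\lambda_a(t)+R_i(t)\mathcal E_i^a[Z^a(t+1)],& Z^a_i(T)&=-\lambda_a(T).\end{aligned} \tag{12}$$

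Then, for $h\in\mathcal H_+$ ending in regime $i$ at time $k$,

$$\gamma(h)=-\frac{\sum_aw_aP_a(h)\,\mathcal E^a_i[Z^a(k+1)]}{2\sum_aw_aP_a(h)\,\mathcal E^a_i[K^a(k+1)]}. \tag{13}$$

**Proof.** By Theorem 1, the cost in (5) equals a constant plus

$$\sum_hD_w(h)\varepsilon(h)+\sum_h\beta(h)\Big[D_w(h)\gamma(h)^2-\gamma(h)\sum_aw_a\sum_t\lambda_a(t)z_a(h,t)\Big].$$

Minimizing each term gives $\varepsilon=0$ and (11). In the Markovian case, expanding (12) and comparing with (7) gives

$$D_a(h)=P_a(h)\mathcal E_i^a[K^a(k+1)],\qquad \sum_t\lambda_a(t)z_a(h,t)=-P_a(h)\mathcal E_i^a[Z^a(k+1)],$$

and (13) follows. ■

Equations (12) are the recursions of Costa and Araujo, one copy for each model. In (13), the numerator and denominator of their control law are replaced by posterior averages.

## 4. SOLUTION OF THE ROBUST GENERALIZED MEAN-VARIANCE PROBLEM

Set

$$f_a(\gamma)=J_a(u^\gamma),\qquad f_w=\sum_aw_af_a,\qquad F=\min_{a\in\mathcal A}f_a .$$

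By Theorem 1, $f_a$ is a polynomial of degree at most two whose coefficients are continuous in $a$. Hence $F$ is continuous. The partial derivatives of $f_a$ are

$$\partial_hf_a(\gamma)=\beta(h)\Big[\sum_t\big(\ell_a(t)+2\nu_a(t)E_aV^\gamma(t)\big)z_a(h,t)-2D_a(h)\gamma(h)\Big], \tag{14}$$

and its quadratic part is

$$q_a(\eta)=\sum_t\nu_a(t)\Big(\sum_h\beta(h)z_a(h,t)\eta(h)\Big)^2-\sum_h\beta(h)D_a(h)\eta(h)^2 . \tag{15}$$

We write $q_w=\sum_aw_aq_a$.

**Proposition 1.** We have $v^*=\sup F$. A strategy solves (4) if and only if it equals $u^\gamma$ for a maximizer $\gamma$ of $F$.

**Proof.** Theorem 1 gives $J_a(u)=f_a(\gamma)-\sum_hD_a(h)\varepsilon(h)$. Taking $a$ with $f_a(\gamma)=F(\gamma)$ shows that $\min_aJ_a(u)\le F(\gamma)$, with equality exactly when $\varepsilon=0$. ■

### 4.1 Necessary condition

We call $(\gamma,w)$ a *stationary pair* if the following two properties hold.

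1. Every model with $w_a>0$ is a worst one for $\gamma$, that is, $f_a(\gamma)=F(\gamma)$.
2. The vector $\gamma$ is given by (11) with

$$\lambda_a(t)=\ell_a(t)+2\nu_a(t)E_aV^\gamma(t). \tag{16}$$

By (14), the second property is equivalent to $\nabla f_w(\gamma)=0$.

**Theorem 3.** If $u$ solves (4), then $u=u^\gamma$ for some stationary pair $(\gamma,w)$.

**Proof.** By Proposition 1, $u=u^\gamma$ where $\gamma$ maximizes $F$. The set $\mathcal A_0=\{a:f_a(\gamma)=F(\gamma)\}$ is compact, and so is the convex hull of $\{\nabla f_a(\gamma):a\in\mathcal A_0\}$. We must show that this hull contains $0$.

If it does not, there are $\eta$ and $\delta>0$ such that the relatively open set $O=\{a:\nabla f_a(\gamma)'\eta>\delta\}$ contains $\mathcal A_0$. On the compact set $\mathcal A\setminus O$, the difference $f_a(\gamma)-F(\gamma)$ has a positive lower bound. Since the coefficients of the $f_a$ are bounded, $F(\gamma+s\eta)>F(\gamma)$ for small $s>0$. This is a contradiction. ■

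### 4.2 Sufficient condition

For a prior $w$, let $\Gamma_w$ be the matrix indexed by the pairs $(a,t)$ with $w_a>0$ and $1\le t\le T$, with entries

$$\Gamma_w\big((a,s),(b,t)\big)=\sqrt{w_a\nu_a(s)\,w_b\nu_b(t)}\ \sum_h\frac{\beta(h)z_a(h,s)z_b(h,t)}{D_w(h)} . \tag{17}$$

Let $\kappa(w)$ be its largest eigenvalue. The substitution $\xi(h)=\sqrt{\beta(h)D_w(h)}\,\eta(h)$ turns $q_w(\eta)$ into $\|X\xi\|^2-\|\xi\|^2$, for a matrix $X$ with $XX'=\Gamma_w$. Thus $q_w$ is negative semidefinite exactly when $\kappa(w)\le1$, and negative definite exactly when $\kappa(w)<1$.

We shall use the following lemma of (Yuan [1990]): if two real quadratic forms satisfy $\max(H_1,H_2)\ge0$ everywhere, then some convex combination of them is positive semidefinite.

**Theorem 4.** If $(\gamma,w)$ is a stationary pair and $\kappa(w)\le1$, then $u^\gamma$ solves (4), and $\sup f_w=v^*$. If $\mathcal A$ has at most two elements, every solution of (4) arises in this way.

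**Proof.** The function $f_w$ is concave and stationary at $\gamma$. Hence, for every $\tilde\gamma$,

$$F(\tilde\gamma)\le f_w(\tilde\gamma)\le f_w(\gamma)=F(\gamma).$$

This proves the first assertion.

Now let $\mathcal A=\{a_1,a_2\}$, possibly with $a_1=a_2$, and let $\gamma$ maximize $F$. The expressions $H_j(\eta,s)=s^2\big(v^*-f_{a_j}(\eta/s)\big)$ extend to quadratic forms in $(\eta,s)$. Their maximum is nonnegative for $s\ne0$, and hence everywhere by continuity. Yuan's lemma, evaluated at $s=1$, gives a prior with $\sup f_w\le v^*$. Then

$$v^*=F(\gamma)\le f_w(\gamma)\le\sup f_w\le v^* . \tag{18}$$

So $w$ charges only worst models, and $\gamma$ maximizes $f_w$. The pair is therefore stationary, and $\kappa(w)\le1$. ■

*Remark 1.* For one Markovian model, (13) and (16) reduce to equations (6) and (22) of (Costa and Araujo [2008a]). The condition of Theorem 4 is then necessary, so it holds whenever their sufficient condition does. This one-model case is an instance of the familiar LQ criterion of stationarity plus convexity. The real difficulty begins with three models, see Sub-section 4.5.

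### 4.3 Necessary and sufficient condition

We consider the following hypotheses.

**(H1)** $R_i(t)\ge0$ for all $i$ and $t$.

**(H2)** There is $\gamma^0\in\mathbb R^{\mathcal H_+}$ such that $\nabla f_a(\gamma^0)>0$ for every $a\in\mathcal A$.

Hypothesis (H2) asks for a reference policy at which all models agree that each $\gamma(h)$ should be raised. The next result shows that both hypotheses hold in the usual situations, with no upper bound on $\nu_a/\rho_a$.

**Proposition 2.**

(i) If asset $0$ is riskless in regime $i$ at time $t$, with gross return $r>0$, then $R_i(t)>0$. If instead the covariance matrix of the returns is nonsingular, then $R_i(t)$ has the sign of the expected gross return of the global minimum variance portfolio.

(ii) If all $R_i(t)>0$ and all $\ell_a(t)\ge0$, then (H2) holds with $\gamma^0=0$.

(iii) Let asset $0$ be riskless, with a gross return $r(t)>0$ that does not depend on the regime, and put $S(t)=V_0\prod_{s<t}r(s)$. Suppose that, for all $a$ and $t$,
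$$\ell_a(t)+2\big(\nu_a(t)-\rho_a(t)\big)S(t)\ge0,$$
with strict inequality at $t=T$. Then (H2) holds with $\gamma^0(i_0,\dots,i_k)=S(k+1)$.

**Proof.** (i) In the riskless case $\varphi=r\bar B$, so $Q=r^2(1-\beta)$ and $R=Q/r>0$.

In general, $R$ is the mean return of the unit-cost portfolio with least second moment. Let $\Sigma$ be the nonsingular covariance matrix, let $M=\Sigma+\bar r\bar r'$, and let $e$ be the vector of ones. Then $R=e'M^{-1}\bar r/e'M^{-1}e$ and $M^{-1}\bar r=\Sigma^{-1}\bar r/(1+\bar r'\Sigma^{-1}\bar r)$. So $R$ is a positive multiple of $e'\Sigma^{-1}\bar r/e'\Sigma^{-1}e$, as claimed.

(ii) At $\gamma=0$ we have $E_aV^\gamma(t)=x_a(t)>0$. All terms of the sum in (14) are nonnegative, and the term $t=T$ is positive.

(iii) Here $u^{\gamma^0}=0$ and $V^{\gamma^0}(t)=S(t)$. Since $Q=rR$, we have $d_a(h,t)S(k+1)=z_a(h,t)S(t)$. Thus (14) becomes

$$\beta(h)\sum_tz_a(h,t)\big[\ell_a(t)+2(\nu_a(t)-\rho_a(t))S(t)\big]>0 .\qquad■$$

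For the Lagrangian of Sub-section 2.2, the quantity in (iii) is $\alpha+2\omega\varrho(S-\psi)$. It is positive when $\alpha>0$ and the bankruptcy level $\psi$ does not exceed the riskless wealth $S$.

The next proposition collects known facts. Parts (i) and (ii) underlie the quadratic programming results cited in the Introduction, and part (iii) is a standard property of M-matrices (Berman and Plemmons [1994]). We include the short proofs.

**Proposition 3.** Let $f(\eta)=c+\zeta'\eta+\eta'C\eta$, where $\zeta\ge0$ and $C$ is symmetric with nonnegative off-diagonal entries.

(i) $f(|\eta|)\ge f(\eta)$ for all $\eta$.

(ii) The function $y\mapsto f(\sqrt y)$ is concave on $\{y\ge0\}$.

(iii) If $\zeta>0$, the following are equivalent: $f$ is bounded above; $C$ is negative definite; $f$ has a stationary point $\eta\ge0$.

**Proof.** Part (i) holds term by term. For (ii), $f(\sqrt y)$ is an affine function plus a nonnegative combination of the concave functions $\sqrt{y_j}$ and $\sqrt{y_jy_k}$.

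For (iii), suppose first that $C$ is not negative definite. Then $|\eta|'C|\eta|\ge0$ for some $\eta\ne0$, and $f(s|\eta|)\to\infty$ as $s\to\infty$. If $C$ is negative definite, then $f$ has a unique maximizer, which is nonnegative by (i).

Finally, let $\eta\ge0$ be stationary, so that $C\eta=-\zeta/2<0$. Then $\eta>0$, because $\eta_j=0$ would give $(C\eta)_j\ge0$. For $\xi\neq0$,

$$\xi'C\xi=\sum_j\frac{(C\eta)_j}{\eta_j}\,\xi_j^2-\sum_{j<k}C_{jk}\eta_j\eta_k\Big(\frac{\xi_j}{\eta_j}-\frac{\xi_k}{\eta_k}\Big)^2<0 .\qquad■$$

We also need the following case of the minimax theorem of (Fan [1953]). Let $\mathcal C$ be compact and convex, let $Y$ be convex, and let $\Phi:\mathcal C\times Y\to\mathbb R$ be continuous and affine in its first argument and concave in its second. Then $\min_{\mathcal C}\sup_Y\Phi=\sup_Y\min_{\mathcal C}\Phi$, where the value $+\infty$ is allowed.

We can now state the main result.

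**Theorem 5.** Assume (H1) and (H2).

(a) The function $y\mapsto F(\gamma^0+\sqrt y)$ is concave on $\{y\ge0\}$, and

$$v^*=\sup_{y\ge0}F(\gamma^0+\sqrt y)=\min_w\ \sup_{u\in\mathcal U}\ \sum_aw_aJ_a(u). \tag{19}$$

(b) The following are equivalent:

- problem (4) has a solution;
- $v^*<\infty$;
- $\kappa(w)<1$ for some prior $w$.

When they hold, the solution is unique.

(c) A strategy solves (4) if and only if it equals $u^\gamma$ for a stationary pair $(\gamma,w)$ with $\gamma\ge\gamma^0$. For a stationary pair, $\gamma\ge\gamma^0$ is equivalent to $\kappa(w)<1$.

**Proof.** By (H1), all $z_a(h,t)$ are nonnegative, so the off-diagonal coefficients in (15) are nonnegative. Together with (H2), this shows that all of Proposition 3 applies to $\eta\mapsto f_w(\gamma^0+\eta)$, for every prior $w$.

(a) Proposition 3(i) gives $F(\gamma^0+|\eta|)\ge F(\gamma^0+\eta)$. With Proposition 1, this proves the first equality in (19). Concavity follows from Proposition 3(ii), since a minimum of concave functions is concave.

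The set $\mathcal C=\{f_w:w\text{ a prior}\}$ is the convex hull of a compact subset of a finite-dimensional space of polynomials, so it is compact. Apply the minimax theorem to $\Phi(f,y)=f(\gamma^0+\sqrt y)$, and use Proposition 3(i) again:

$$\sup_{y\ge0}F(\gamma^0+\sqrt y)=\min_w\sup_{y\ge0}f_w(\gamma^0+\sqrt y)=\min_w\sup_\gamma f_w(\gamma).$$

By Theorem 1, $\sup f_w=\sup_u\sum_aw_aJ_a(u)$. This proves (19). Let $w^*$ be a prior attaining the minimum.

(b) If a solution exists, then $v^*<\infty$. If $v^*<\infty$, then $f_{w^*}$ is bounded above, so $\kappa(w^*)<1$ by Proposition 3(iii). If $\kappa(w)<1$ for some $w$, then $F(\gamma)\le f_w(\gamma)\to-\infty$ as $\|\gamma\|\to\infty$, and the continuous function $F$ attains its maximum.

Every maximizer $\gamma$ of $F$ satisfies (18) with $w=w^*$. It therefore maximizes the strictly concave function $f_{w^*}$. Uniqueness now follows from Proposition 1.

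(c) Let $(\gamma,w)$ be stationary. If $\gamma\ge\gamma^0$, then $\kappa(w)<1$ by Proposition 3(iii). If $\kappa(w)<1$, then $\gamma$ is the only stationary point of $f_w$, and the same proposition gives $\gamma\ge\gamma^0$. In either case $u^\gamma$ is optimal by Theorem 4.

Conversely, a solution equals $u^\gamma$ for a maximizer $\gamma$ of $F$. By (18), the pair $(\gamma,w^*)$ is stationary, and we have seen that $\kappa(w^*)<1$. ■

*Remark 2.* In the setting of Proposition 2(ii), the test $\gamma\ge0$ is equivalent to $\lambda_a(t)\ge0$ for all $t$ and all $a$ with $w_a>0$. One implication follows from (8) and (16), and the other from (11). In particular, for a known chain with $R>0$ and $\ell\ge0$, a solution of equation (22) of (Costa and Araujo [2008a]) gives an optimal policy exactly when its multipliers are nonnegative. Their second set of matrix recursions is then not needed.

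**Corollary 1.** Assume (H1) and (H2). Suppose that the models share $\rho,\nu,\ell,c$ and that their laws form a convex set. Then $v^*=\min_a\sup_uJ_a(u)$, and (4) has a solution if and only if at least one $J_a$ attains its maximum. In that case the robust solution maximizes $J_a$ for a least favourable model $a$.

**Proof.** Let $\bar a\in\mathcal A$ be the model with law $\sum_aw^*_aP_a$. Since $\nu\ge0$, the criterion (3) is convex in the law, so $J_{\bar a}\le\sum_aw_a^*J_a$. Hence $\sup_u J_{\bar a}(u)\le v^*$, while $v^*\le\sup_u J_a(u)$ for every $a$. This proves the identity.

The equivalence follows from Theorem 5(b), applied to $\mathcal A$ and to single models. Finally, the robust solution $u$ satisfies $J_{\bar a}(u)\ge v^*=\sup J_{\bar a}$. ■

Away from the critical value, the existence criterion holds for arbitrary $\ell_a$.

**Theorem 6.** Assume only (H1). If $\kappa(w)<1$ for some prior, then (4) has a solution. If $\kappa(w)>1$ for every prior, then $v^*=\infty$.

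**Proof.** The argument for existence in Theorem 5(b) used only $\kappa(w)<1$.

For the second assertion, let $Y=\{y\ge0:\sum_hy(h)=1\}$. Each $q_w$ takes a positive value, so $\max_{y\in Y}q_w(\sqrt y)>0$ by Proposition 3(i). By Proposition 3(ii), the minimax theorem applies to the compact convex set $\{q_w\}$ and gives

$$\max_{y\in Y}\min_aq_a(\sqrt y)=\min_w\max_{y\in Y}q_w(\sqrt y)>0 .$$

The remaining coefficients of the $f_a$ are bounded. Hence $F(s\sqrt y)\to\infty$ as $s\to\infty$, for a maximizing $y$. ■

### 4.4 Computation of the optimal strategy

Under (H1) and (H2), Theorem 5 yields the following algorithm. Step i): Compute the coefficients of $f_a$ from (7)–(9). Step ii): Maximize the concave function $F(\gamma^0+\sqrt y)$ over $y\ge0$. Step iii): If it is unbounded, there is no optimal strategy. Otherwise a maximizer $y$ exists, and the optimal strategy is (6) with $\gamma=\gamma^0+\sqrt y$.

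In general, the number of variables grows exponentially with $T$. We next reduce it for the two usual descriptions of uncertain transitions.

Call two histories *equivalent* if they have the same initial regime and, for all $i$ and $j$, the same number of transitions from $i$ to $j$. There are at most $mT^{m^2}$ classes.

**Proposition 4.** Assume (H1) and (H2), with $\gamma^0$ constant on classes, as it is in Proposition 2. Let every $P_a$ be a time-homogeneous Markov chain. Then Step ii) may be restricted to vectors $y$ that are constant on classes, without changing its value or its maximizer.

**Proof.** The class of $h$ determines its length and every $P_a(h)$. It also determines the last regime, by comparing the numbers of entries to and exits from each regime. So every vector of the form (13) is constant on classes. By Theorem 3, this applies to the maximizer.

To compare the values, fix $w$ and $\gamma$. Define $\lambda$ by (16), and let $u^{\tilde\gamma}$ solve $A(w,\lambda)$. As in Proposition 3 of (Costa and Araujo [2008a]), bound each squared mean below by its tangent at $E_aV^\gamma(t)$. This shows that $f_w(\tilde\gamma)-f_w(\gamma)$ is at least the decrease in the cost (5), which is nonnegative.

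Thus $\sup f_w$ is unchanged by restriction to vectors constant on classes. If $\tilde\gamma$ is such a vector, so is $|\tilde\gamma-\gamma^0|$. The minimax argument in Theorem 5(a), applied to the restricted set of $y$, therefore gives the same value $\min_w\sup f_w$. ■

We turn to rectangular uncertainty, in the sense of (Iyengar [2005]). Let $\Delta$ and $\Delta_i(t)$ be nonempty compact convex sets of probability vectors, the members of each set having a common support. Let $\mathcal P$ consist of all laws under which $\theta(0)$ has its law in $\Delta$ and, after each history ending in $i$ at time $t$, the conditional law of $\theta(t+1)$ lies in $\Delta_i(t)$.

The set $\mathcal P$ is compact and its members have a common support. It is convex, because the conditional laws of a mixture are mixtures of the conditional laws.

Take common weights $\rho,\nu,\ell$ and $c=0$, and put

$$\Lambda=\{\lambda\in\mathbb R^T:\lambda\ge0,\ \lambda(t)=\ell(t)\text{ whenever }\nu(t)=0\}.$$

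For $\lambda\in\Lambda$, with $\lambda(0)=\rho(0)=0$, define $U_T(i,x,g)=\lambda(T)x-\rho(T)g$ and

$$\begin{aligned}U_t(i,x,g)={}&\lambda(t)x-\rho(t)g\\&+\max_{s\in\mathbb R}\ \min_{p\in\Delta_i(t)}\sum_jp_jU_{t+1}\big(j,\ R_i(t)x+\beta_i(t)s,\ Q_i(t)g+\beta_i(t)s^2\big).\end{aligned} \tag{20}$$

Finally, set

$$\Pi(\lambda)=\sum_{t:\,\nu(t)>0}\frac{(\lambda(t)-\ell(t))^2}{4\nu(t)},\qquad G(\lambda)=\min_{p\in\Delta}\sum_ip_iU_0(i,V_0,V_0^2)-\Pi(\lambda).$$

**Proposition 5.** For this family, suppose that all $R_i(t)>0$ and $\ell\ge0$. Then $v^*=\sup_\Lambda G$, and $G$ is concave in the $T$ variables $\lambda(t)^2$. If $v^*<\infty$, the supremum is attained. For any maximizing $\lambda$, the optimal $\gamma$ is generated by following the maximizers $s$ in (20) from $(x,g)=(V_0,V_0^2)$.

**Proof.** Index the models by their laws $P$, and put

$$L_\lambda(\gamma,P)=\sum_tE_P\big[\lambda(t)V^\gamma(t)-\rho(t)V^\gamma(t)^2\big].$$

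This is affine in $P$ and a strictly concave quadratic in $\gamma$. So $\min_PL_\lambda(\cdot,P)$ has a maximizer, and the same is true of the subproblem that starts at any history.

For fixed $\gamma$, the minimum over $P$ is computed backwards, because the transition vectors are chosen separately at each history. The value at a history is nondecreasing in the values at its successors. Given the two moments in (10), those values depend on disjoint sets of components of $\gamma$. The maximum over $\gamma$ is therefore also computed backwards, which is (20). Thus

$$G(\lambda)=\max_\gamma\min_PL_\lambda(\gamma,P)-\Pi(\lambda),$$

and (20) generates a maximizer $\gamma_\lambda$.

Completing squares gives $f_P(\gamma)\ge L_\lambda(\gamma,P)-\Pi(\lambda)$. Hence $G(\lambda)\le F(\gamma_\lambda)\le v^*$.

Conversely, take $\gamma\ge0$, let $\hat P$ minimize $P\mapsto f_P(\gamma)$, and put $\lambda(t)=\ell(t)+2\nu(t)E_{\hat P}V^\gamma(t)$. Then $\lambda\in\Lambda$, and $L_\lambda(\gamma,\cdot)-\Pi(\lambda)$ is the tangent of $P\mapsto f_P(\gamma)$ at $\hat P$. Since $\mathcal P$ is convex, $\hat P$ also minimizes this tangent. So $G(\lambda)\ge F(\gamma)$. Theorem 5, with $\gamma^0=0$, now gives the assertions on the value and the maximizers.

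It remains to prove concavity. By the minimax theorem and Theorem 1, $G$ is the minimum over $P$ of

$$\sum_t\big[\lambda(t)x_P(t)-\rho(t)g_P(t)\big]+\sum_h\frac{\beta(h)}{4D_P(h)}\Big(\sum_t\lambda(t)z_P(h,t)\Big)^2-\Pi(\lambda).$$

Each of these quadratics in $\lambda$ has nonnegative linear and off-diagonal coefficients, so Proposition 3(ii) applies. ■

### 4.5 Examples and the role of the hypotheses

*Example 1 (each model is unbounded, but the robust problem has a solution).* Let $T=m=2$, with one riskless and one risky asset, and let $\theta(0)$ be uniform. At time $0$, take $r=1$ and $\beta=1/2$ in both regimes. At time $1$, take $\bar B=0$, with $r_1=1$ and $r_2=2$. The only nonzero weights are $\rho(2)=\ell(2)=1$ and $\nu(2)=11/5$. By Proposition 2, (H1) and (H2) hold.

In model $a$ the regime stays unchanged with probability $3/4$, and in model $b$ with probability $1/4$. The set $\mathcal H_+$ consists of the two initial regimes. On it,

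$$z_a(\cdot,2)=\tfrac18(5,7),\qquad D_a=\tfrac18(7,13),$$

and the components are interchanged for $b$. Each model alone has

$$\kappa=\tfrac{11}{80}\big(\tfrac{25}{7}+\tfrac{49}{13}\big)=\tfrac{1837}{1820}>1,$$

so it is unbounded. For the uniform prior, the nonzero block of $\Gamma_w$ is

$$\frac{11}{1600}\begin{pmatrix}74&70\\70&74\end{pmatrix},$$

and $\kappa(w)=99/100$. Hence (4) has a unique solution. This also shows that Corollary 1 needs convexity.

*Example 2 ((H1) cannot be omitted).* Modify Example 1 by taking $r_2=-1$ and $\nu(2)=48$. Let $\chi_a\in\mathbb R^2$ have components $E_a(r_{\theta(1)}\mid\theta(0)=i)$. Choose three positive transition matrices for which the vectors $\chi_a$ have length $1/2$ and directions $0^\circ$, $60^\circ$ and $120^\circ$. Then

$$q_a(\eta)=3(\chi_a'\eta)^2-\tfrac14\|\eta\|^2 .$$

Take $\gamma^0=(-1,-1)'$ and $\ell_a(2)=-2\nu(2)E_aV^{\gamma^0}(2)$. By (14), (H2) holds.

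Every $q_w$ has trace $1/4$, so $\kappa(w)>1$ for all priors. However, each $\eta\ne0$ makes an angle of at least $60^\circ$ with one of the three lines spanned by the $\chi_a$. Hence $\min_aq_a(\eta)\le-\|\eta\|^2/16$. So $F$ tends to $-\infty$ at infinity, and (4) has a solution.

The last result concerns (H2).

**Proposition 6.** For finite families with rational data and model-dependent weights, deciding whether $v^*\ge0$ is NP-hard, even when $T=1$ and (H1) holds. Here the numbers of regimes and models are part of the input. Moreover, there is an instance with three models, satisfying (H1), in which (4) has a solution but $v^*<\inf_w\sup f_w$.

**Proof.** We reduce from PARTITION, which is NP-complete (Karp [1972]). Given positive integers $k_1,\dots,k_m$, it asks whether $\sum_ik_i\xi_i=0$ for some $\xi\in\{-1,1\}^m$.

Take $V_0=1$, a riskless gross return $1$, and one risky asset whose excess return has mean $1$ and variance $1$ in every regime. Then $R=1/2$. A strategy is a vector $\xi\in\mathbb R^m$, with one position for each initial regime. Under an initial law $\pi$,

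$$EV(1)=1+\pi'\xi,\qquad E\big(V(1)^2\big)=1+2\pi'\xi+2\sum_i\pi_i\xi_i^2 .$$

By the choice of $\ell$ and $c$, criterion (3) can be made equal to $\nu(\pi'\xi)^2-2\rho\sum_i\pi_i\xi_i^2$ plus any affine function of $\pi'\xi$.

Put $p_i=k_i/\sum_jk_j$, $s=p'\xi$ and $N=\sum_ip_i\xi_i^2$, and let $\delta_i$ be the unit mass at $i$. We use the following $m+2$ models, with $\theta(1)=\theta(0)$ in each:

$$\begin{aligned}J_\pm&=s^2\pm3s-N+1,&&\pi=p,\ \ \nu=1,\ \ \rho=\tfrac12,\\ J_i&=(\xi_i+s)^2-\tfrac14(\xi_i^2+N)-\tfrac12,&&\pi=\tfrac12(p+\delta_i),\ \ \nu=4,\ \ \rho=\tfrac14 .\end{aligned}$$

Their laws have a common support. The function

$$\min(J_+,J_-)=1-\sum_ip_i(\xi_i-s)^2-3|s|$$

tends to $-\infty$ at infinity, so $v^*$ is attained.

A partition makes all the criteria zero. Conversely, suppose that all of them are nonnegative. From $J_\pm\ge0$ we get $|s|\le1/3$ and $N\le1+s^2-3|s|$. From $\sum_ip_iJ_i\ge0$ we get $N\ge1-6s^2$. Hence $3|s|\le7s^2$, which together with $|s|\le1/3$ forces $s=0$, and then $N=1$.

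Now $J_i\ge0$ reads $\xi_i^2\ge1$, and $N=1$ gives $\xi_i=\pm1$ for all $i$. Thus $v^*\ge0$ exactly when a partition exists.

Finally, average the criteria over the two points $\xi=\pm(1,\dots,1)'$. The result is $1$ for $J_\pm$ and $3$ for $J_i$, so $\sup f_w\ge1$ for every prior. For $m=1$ there are three models and no partition, so $v^*<0$. ■

In this last instance no stationary pair satisfies the condition of Theorem 4. The restriction to two models in that theorem therefore cannot be relaxed without further hypotheses.

## 5. CONCLUSION

We extended the optimality conditions of Costa and Araujo from a known Markov chain to a compact family of regime laws with a common support, the regimes being independent of the return noise. Under (H1) and (H2), the worst-case problem is concave after a change of variables. Its solvability is then equivalent to $\kappa(w)<1$ for some prior, and its unique solution is the stationary policy that passes a sign test. For Markovian models, that policy is built from the original Riccati recursions and the posterior on the models.

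Under (H1) alone, the same eigenvalue decides solvability except at the critical value, which we leave open. Neither hypothesis can be omitted from the main theorem, and without (H2) deciding whether the value is nonnegative is NP-hard.
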